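# A Sharp Upper Bound for the Prior Variances in Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the probabilities stored in a belief network are uncertain, so is every probability computed from them. Neapolitan and Kenevan asserted that, in a tree of binary nodes with beta distributions, the prior variance at a node is at most the largest variance stored at that node. This paper shows that the assertion is false and obtains a sharp replacement which holds for every graph. If the nodes are binary, the beta parameters are at least 1, and each stored probability has variance at most $v$, then the probability of every event has variance at most $v+\sqrt v/(2e)$. The constant $1/(2e)$ cannot be lowered, even for chains. The bound extends to all log-concave distributions on binary nodes, and to Dirichlet distributions with up to $1/(2\sqrt v)$ alternatives. The proof rests on a sharp inequality for infinitely divisible random variables: the mean absolute deviation is at most $\sqrt{2/e}$ times the standard deviation.

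## 1 INTRODUCTION

A belief network specifies a joint distribution by means of a directed acyclic graph and a table of conditional probabilities for each node. The tables come from experts or from data, so their entries are naturally treated as random variables. The probability of a single event may depend on a great many entries. It is therefore important to know whether small variances in the entries guarantee a small variance in that probability, however large the network is.

Most work on this subject computes or approximates the variance in a given network. Neapolitan and Kenevan [1991] gave a propagation method, and Che et al. [1993] compared it with Monte Carlo integration. Musick [1993] argued that error need not grow along a chain of inferences. Van Allen, Greiner, and Hooper [2001] obtained an approximate variance and asymptotic normality for a query, and Hooper et al. [2009] refined the approximation, with error constants which depend on the network. Recently Nakamura, Nishino, and Yasuda [2026] showed that the variance of a marginal probability can be computed in polynomial time when the treewidth is bounded.

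The only bound we know of in terms of the stored variances alone is the main theorem (Theorem 4) of Neapolitan and Kenevan [1991]. It concerns trees of binary nodes with beta distributions, and states that a node $B$ with parent $A$ satisfies
$$V(p(b_1))\le \max\{V(p(b_1|a_1)),\,V(p(b_1|a_2))\}. \tag{1}$$
Its authors asked whether it extends to other graphs and to more than two alternatives. In Section 3 we show that (1) fails with two nodes. It cannot be repaired by using the largest variance $v$ in the whole network, or any constant multiple of $v$, because a chain can have variance greater than $\sqrt v/(2e)$.

The main theorem, at the end of Section 5, shows that such chains are the worst case up to an additive term $v$. For every graph and every event $A$,
$$V(p(A))\le v+\frac{\sqrt v}{2e}.$$
This holds with up to $\max\{5,1/(2\sqrt v)\}$ alternatives per node. If the number of alternatives is unrestricted, the best coefficient of $\sqrt v$ as $v\to0$ becomes $1/4$. The theorem also gives the best coefficient for each expected probability outside the interval $(1-e^{-1/2},e^{-1/2})$.

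The coefficient $1/4$ follows easily from the orthogonal decomposition of Hoeffding [1948]. The coefficient $1/(2e)$ requires the result of Section 4, namely that every infinitely divisible $X$ with finite variance satisfies
$$E|X-EX|\le\sqrt{2V(X)/e}.$$
The closest earlier result known to us is that of Klebanov, Kakosyan, and Volchenkova [2019], who showed that the normal law is extremal among *symmetric* infinitely divisible laws, with constant $\sqrt{2/\pi}$. Without symmetry the Poisson law of mean $1/2$ turns out to be extremal. The device of bounding the linear part of an indicator function by the absolute mean of a sum comes from the analysis of Boolean functions. See O'Donnell [2014], and Yu [2026] for recent results on the unbiased cube.

## 2 PRELIMINARY ASSUMPTIONS

A *row* $u$ is a node together with one combination of values of its parents. The distribution stored in row $u$ is a random probability vector $\theta_u$ with mean $\mu_u$. Following Neapolitan and Kenevan, we take the rows to be mutually independent. Each row is assumed to be of one of three types:

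- **Dirichlet.** It has a Dirichlet distribution with all parameters at least 1.
- **Binary.** It has two alternatives and any distribution whose standard deviation is at most the smaller of the two means.
- **Known.** It is constant.

We write $\mathrm{Beta}(\alpha,\beta)$ for the density proportional to $x^{\alpha-1}(1-x)^{\beta-1}$. The condition $\alpha,\beta\ge1$ is thus the condition $a,b\ge0$ of Neapolitan and Kenevan. The second type includes every log-concave density on $[0,1]$, because a nonnegative variable with a log-concave density has standard deviation at most its mean (Karlin, Proschan, and Barlow [1961]).

An *event* $A$ is any set of joint values of the nodes. Its probability $p(A)$ is a random variable, and we put $P=E(p(A))$. The letter $V$ denotes variance. Throughout, $v\in(0,1/4]$ is an upper bound for the variance of every stored probability, and $\sigma=\sqrt v$. Only the nodes which define $A$ and their ancestors affect $p(A)$, so the assumptions are needed only for those nodes.

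For $0\le P\le1$, put $q=\max\{P,1-P\}$ and
$$g(P)=\begin{cases}q^2\log(1/q)&\text{if } q\ge e^{-1/2},\\ 1/(2e)&\text{otherwise.}\end{cases}$$
The largest value of $g$ is $1/(2e)$. We will use the classical inequalities for the logarithmic mean,
$$\sqrt x\le\frac{1-x}{\log(1/x)}\le\frac{1+x}{2}\qquad(0<x<1). \tag{2}$$

## 3 DETERMINING HOW LARGE THE VARIANCES CAN BE

### 3.1 THE CASE OF TWO NODES

Let $p(a_1)$ be uniform, let $p(b_1|a_1)$ be $\mathrm{Beta}(N,1)$, and let $p(b_1|a_2)$ be $\mathrm{Beta}(1,N)$. Both conditional probabilities have variance
$$v_N=\frac{N}{(N+1)^2(N+2)}.$$
Conditioning on $p(a_1)$ gives
$$V(p(b_1))=\frac23v_N+\frac1{12}\Big(\frac{N-1}{N+1}\Big)^2 .$$
For $N=3$ this is $11/240$, whereas $v_3=9/240$. Thus (1) is false. As $N\to\infty$, its left side tends to $1/12$ and its right side tends to 0.

The error occurs in the last step of Theorem 2 of Neapolitan and Kenevan [1991]. There the inequality $\sqrt{1-12V_2}\le4V_2-1$ is verified by squaring, although its right side is negative.

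### 3.2 THE CASES OF LONG CHAINS AND MANY ALTERNATIVES

**Theorem 1** *The following can be achieved using only Dirichlet rows with parameters at least 1 and stored variances at most $v$.*

*(a) For every $v\le1/12$ there is a chain of binary nodes whose last node has an alternative $b$ with $V(p(b))>\sigma/(2e)$.*

*(b) For every $q\in(0,1)$ there are chains of binary nodes for which, as $v\to0$, $E(p(b))\to q$ and $V(p(b))/\sigma\to q^2\log(1/q)$.*

*(c) If $2\le k\le1/\sigma$, there is a root with $k$ alternatives, each of mean $1/k$, such that every set $A$ of its alternatives has $V(p(A))=P(1-P)\,kv/(1+kv)$.*

**Proof** Choose the real number $N\ge1$ with $v_N=v$, and note that $\sigma\le1/(N+2)$. Take a chain of $n$ nodes with values 0 and 1. Give the distribution $\mathrm{Beta}(N,1)$ to the probability of 1 at the root, and to each probability of 1 given that the parent is 1. Give $\mathrm{Beta}(1,L)$, with $L\ge N$, to each probability of 1 given that the parent is 0. Let $b$ be the value 1 of the last node.

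As $L\to\infty$, $p(b)$ converges in mean square to a product $Z$ of $n$ independent $\mathrm{Beta}(N,1)$ variables. It therefore suffices to prove (a) and (b) for $Z$. With $\lambda=\log(1+1/N)$,
$$E(Z)=e^{-n\lambda},\qquad V(Z)=e^{-2n\lambda}\Big[\Big(1+\frac1{N(N+2)}\Big)^n-1\Big].$$
Taking $n=\lceil N\log(1/q)\rceil$ and letting $N\to\infty$ proves (b).

If $N<2$, then $\sigma>1/\sqrt{18}>1/(2e)$, and $n=1$ proves (a). If $N\ge2$, let $n$ be an integer nearest to $1/(2\lambda)$ and put $x=2n\lambda$. Then $|x-1|\le\lambda$, so $xe^{1-x}\ge x(2-x)\ge1-\lambda^2$. Since $1/N=e^\lambda-1\ge\lambda(1+\lambda/2)$,
$$V(Z)\ge\frac{ne^{-2n\lambda}}{N(N+2)}\ge\frac{\sigma}{2e}\,(1+\lambda/2)(1-\lambda^2)>\frac\sigma{2e}.$$
The last step holds because $\lambda\le\log(3/2)<\sqrt2-1$.

For (c), take all $k$ Dirichlet parameters equal to $\alpha=1/(k^2v)\ge1$. Each entry has variance $(k-1)/(k^2(k\alpha+1))\le v$, and $V(p(A))=P(1-P)/(k\alpha+1)$. □

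Some assumption on the shapes of the distributions is necessary for any bound. If each factor of $Z$ were instead 0 with probability $v$ and 1 otherwise, then a suitable $n$ would make $V(Z)$ tend to $1/4$ as $v\to0$.

## 4 BOUNDING THE MEAN DEVIATION OF AN INFINITELY DIVISIBLE LAW

We first prove an integral inequality, and then apply it to a law whose mean deviation is as large as possible. Put
$$\Lambda_y(t)=\frac{e^{ty}-1-ty}{2y^2},\qquad R_y(t)=\frac{\sinh(ty/2)}{y\sinh(t/2)},$$
with the values at $y=0$ or $t=0$ defined by continuity. For $|y|\le1$ and $x=|t|/2$ we have
$$R_y(t)\ge e^{-(1-y^2)t^2/24},\qquad 1-R_y(t)\ge(1-y^2)\Big(1-\frac{x}{\sinh x}\Big). \tag{3}$$
The first inequality holds because the derivative of $\log(\sinh x/x)$ is $\coth x-1/x\le x/3$. The second holds because the power series gives $\sinh(xy)/y\le x+y^2(\sinh x-x)$.

**Lemma 1** *For $|y|\le1$,*
$$J_y:=\int_{-\infty}^\infty R_y(t)\,e^{ty/2-\Lambda_y(t)}\,dt\ \ge\ 2\sqrt e-0.084\,(1-y^2).$$

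**Proof** Since $J_{-y}=J_y$, we may take $y\ge0$. Let $I_y$ be the same integral without the factor $R_y$, and let $T$ have density $e^{ty/2-\Lambda_y(t)}/I_y$. Suppose first that $y>0$, and put $\lambda=1/(2y^2)\ge1/2$. Substitution shows that $\lambda e^{yT}$ has the gamma distribution of shape $\lambda+1/2$, and that
$$I_y=\sqrt2\,e^\lambda\lambda^{-\lambda}\,\Gamma(\lambda+\tfrac12),\qquad I_1=2\sqrt e .$$
Let $\psi$ be the digamma function. By Gauss's integral for $\psi$,
$$D(\lambda):=\frac{d\log I_y}{d\lambda}=\psi(\lambda+\tfrac12)-\log\lambda=\int_0^\infty s\,\kappa(s)e^{-\lambda s}\,ds,$$
where
$$\kappa(s)=\frac1{s^2}-\frac1{2s\sinh(s/2)}=2\sum_{j\ge1}\frac{(-1)^{j-1}}{s^2+4\pi^2j^2}.$$
This series and its derivative alternate with decreasing terms. Hence $\kappa$ is positive and decreases from $\kappa(0)=1/24$. It follows that $\lambda^2D(\lambda)=\int_0^\infty s\,\kappa(s/\lambda)e^{-s}ds$ increases with $\lambda$, so $D(\lambda)\ge D(1/2)/(4\lambda^2)$. Here $D(1/2)=\log2-\gamma>0.1159$, where $\gamma$ is Euler's constant. Integration yields
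$$I_y\ge2\sqrt e\,\exp\{0.0579\,(1-y^2)\}. \tag{4}$$

By the Cauchy–Schwarz inequality,
$$D^2\le\int_0^\infty s^2\kappa(s) e^{-\lambda s}ds\int_0^\infty\kappa(s) e^{-\lambda s}ds\le\frac{-D'}{24\lambda}\le-D'.$$
The logarithm of a gamma variable of shape $a$ has mean $\psi(a)$ and variance $\psi'(a)$. Therefore
$$E(T^2)=2\lambda\big(\psi'(\lambda+\tfrac12)+D^2\big)=2+2\lambda(D'+D^2)\le2. \tag{5}$$
When $y=0$, $T$ is normal with variance 2, and $I_0=2\sqrt\pi=\lim_{y\to0}I_y$ by Stirling's formula. So (4) and the bound in (5) hold in that case too.

Finally, (3), (4), (5), and Jensen's inequality give
$$J_y\ge I_y\,e^{-(1-y^2)/12}\ge2\sqrt e\,\big(1-0.02544\,(1-y^2)\big),$$
and $2\sqrt e\times0.02544<0.084$. □

**Lemma 2** *Let $K$ be a probability measure on $[-1,1]$, and let $\Lambda=\int\Lambda_y\,K(dy)$. Then*
$$I(K):=\int_{-\infty}^\infty\int e^{ty/2-\Lambda(t)}\,K(dy)\,dt\ \ge\ 2\sqrt e.$$

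**Proof** Write $I(K)=Q_1+Q_2$, where $Q_1$ is obtained by inserting the factor $R_y(t)$ and $Q_2$ by inserting $1-R_y(t)$. Since $e^{ty/2}R_y(t)=\Lambda_y'(t)/\sinh(t/2)$, integration by parts on each half-line gives
$$Q_1=\int_{-\infty}^\infty\frac{\Lambda'(t)e^{-\Lambda(t)}}{\sinh(t/2)}\,dt=\int_{-\infty}^\infty\big(1-e^{-\Lambda(t)}\big)\frac{\cosh(t/2)}{2\sinh^2(t/2)}\,dt.$$
The boundary terms vanish because $\Lambda\ge0$ and $\Lambda(t)=O(t^2)$ near 0. The last expression is concave in $\Lambda$, and it equals $J_y$ when $\Lambda=\Lambda_y$. Put $d=\int(1-y^2)K(dy)$. By Jensen's inequality and Lemma 1,
$$Q_1\ge\int J_y\,K(dy)\ge2\sqrt e-0.084\,d.$$

Next, $\Lambda(t)+\Lambda(-t)\le\cosh t-1=2\sinh^2(t/2)$. The inequality of the arithmetic and geometric means then gives
$$e^{ty/2-\Lambda(t)}+e^{-ty/2-\Lambda(-t)}\ge2e^{-\sinh^2(t/2)}.$$
Pairing $t$ with $-t$, using (3), and substituting $s=\sinh(t/2)$, we obtain
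$$Q_2\ge4d\int_0^\infty\Big(1-\frac{\operatorname{arsinh}s}{s}\Big)\frac{e^{-s^2}}{\sqrt{1+s^2}}\,ds .$$
The expression in parentheses is the average over $0\le z\le s$ of
$$1-\frac1{\sqrt{1+z^2}}=\frac{z^2}{1+z^2+\sqrt{1+z^2}}\ge\frac{z^2}{2+3z^2/2}\ge\frac{z^2}2e^{-3s^2/4}.$$
It is therefore at least $(s^2/6)e^{-3s^2/4}$. Also $(1+s^2)^{-1/2}\ge e^{-s^2/2}$. Hence
$$Q_2\ge\frac{2d}3\int_0^\infty s^2e^{-9s^2/4}\,ds=\frac{4\sqrt\pi}{81}\,d\ge0.087\,d .$$
Adding the two bounds proves the lemma. □

**Theorem 2** *If $X$ is infinitely divisible with finite variance, then*
$$E|X-EX|\le\sqrt{2V(X)/e}.$$
*Equality holds for the Poisson distribution of mean $1/2$.*

**Proof** For that Poisson distribution both sides equal $e^{-1/2}$. Let $m>0$ be the supremum of $E|X|$ over centered infinitely divisible laws of variance $1/2$. We must show that $m\le e^{-1/2}$.

**Step 1: An extremal law exists.** A maximizing sequence is tight and uniformly integrable. A weak limit $X$ of a subsequence is therefore infinitely divisible and centered, with $E|X|=m$ and $V(X)\le1/2$. The variance equals $1/2$, since otherwise rescaling would contradict the definition of $m$.

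By Kolmogorov's representation (see Sato [1999] for the standard facts on these laws), there is a probability measure $K$ on the line such that
$$E(e^{itX})=\exp\int\Lambda_y(it)\,K(dy). \tag{6}$$
The Lévy measure is $\nu(dy)=K(dy)/(2y^2)$ on $y\ne0$, and the normal component has variance $K(\{0\})/2$. Every centered infinitely divisible $Z$ with finite variance satisfies
$$E(Z^+)\le\frac m2\sqrt{2V(Z)}\le\frac m2+\frac m2\Big(V(Z)-\frac12\Big), \tag{7}$$
and there is equality for $Z=X$.

**Step 2: Perturbing the law.** Let $F(z)=E((X+z)^+)$. This function is convex and Lipschitz, and $F(0)=m/2$. Its left and right derivatives are $\Pr(X>-z)$ and $\Pr(X\ge-z)$.

Let $\eta$ be a finite signed measure with compact support not containing 0, such that $\nu+\varepsilon\eta\ge0$ for small $\varepsilon>0$. Let $X_\varepsilon$ be the centered variable obtained on replacing $\nu$ by $\nu+\varepsilon\eta$, and put $c=\int y\,d\eta$. By (6), the law of $X_\varepsilon+\varepsilon c$ is the law of $X$ convolved with the convolution exponential of $\varepsilon(\eta-\eta(\mathbb R)\delta_0)$. Expanding that exponential gives
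$$E(X_\varepsilon^+)=F(-\varepsilon c)+\varepsilon\int(F(y)-F(0))\,d\eta+O(\varepsilon^2),\qquad V(X_\varepsilon)=\frac12+\varepsilon\int y^2d\eta .$$

Take $\eta=\delta_z$ with $z>0$. Then (7) yields $F(z)-F(0)-zF'(0-)\le mz^2/2$. Letting $z$ decrease to 0 shows that $F$ is differentiable at 0. Put $\beta=F'(0)=\Pr(X>0)$. Using also $\eta=\delta_z$ with $z<0$, we have
$$H(z):=F(z)-\frac m2-\beta z\le\frac{mz^2}2\qquad\text{for all }z. \tag{8}$$
Now take $\eta$ to be minus the restriction of $\nu$ to $\{1/n\le|y|\le n\}$. Then (7) shows that the $\nu$-integral of $H(y)-my^2/2$ over this set is nonnegative. Hence equality holds in (8) at $\nu$-almost every $y$.

At such a point the convex function $H$ touches a parabola from below, so it is differentiable there and $H'(y)=my$. Let $C_y$ be the event that $X$ lies strictly between 0 and $-y$. Then $\Pr(C_y)=|H'(y)|$ and $E(|X+y|\,1_{C_y})=H(y)$. Consequently, for $\nu$-almost every $y$,
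$$\Pr(C_y)=m|y|,\qquad E(X+y\mid C_y)=y/2. \tag{9}$$

If $K(\{0\})>0$, then $X$ has a bounded continuous density $\varphi$. The derivative of $E(X^+)$ with respect to the variance of the normal component is $\varphi(0)/2$. That variance can be moved in either direction, so (7) gives
$$\varphi(0)=m. \tag{10}$$

**Step 3: The jumps are bounded by 1.** Since $F(-1)\ge0$ and $F(1)\ge1$, inequality (8) gives $\beta\le m$ and $1-\beta\le m$. Thus $\Pr(C_y)\le m$ for every $y$, and (9) shows that $K$ is concentrated on $[-1,1]$. In particular $E(e^{tX})=e^{\Lambda(t)}$ for all real $t$, with $\Lambda$ as in Lemma 2.

**Step 4: Exponential tilting.** We use the standard covariance identity
$$E(Xh(X))=\frac12\int E\Big(\frac{h(X+y)-h(X)}y\Big)K(dy),$$
where the quotient means $h'(X)$ at $y=0$ (see Houdré, Pérez-Abreu, and Surgailis [1998]). For $h(x)=e^{itx}$ it is the derivative of (6). Fourier inversion and truncation extend it to smooth $h$ such that $h$ and $h'$ grow at most exponentially.

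Let $\chi$ be the distribution function of a centered normal variable of variance $\delta>0$, and put $\tau(t)=E(e^{tX-\Lambda(t)}\chi(X))$. Applying the identity to $h(x)=e^{tx}\chi(x)$ gives
$$\tau'(t)=\frac12e^{-\Lambda(t)}\int E\Big(e^{t(X+y)}\,\frac{\chi(X+y)-\chi(X)}{y}\Big)K(dy).$$
The integrand is nonnegative. Since $0\le\tau\le1$, we have $\int\tau'(t)\,dt\le1$.

Let $\delta\to0$. For $K$-almost every $y\neq0$, the inner expectation has lower limit at least
$$\frac1{|y|}E\big(e^{t(X+y)}1_{C_y}\big)\ge me^{ty/2},$$
by (9) and Jensen's inequality. If $K(\{0\})>0$, the inner expectation at $y=0$ tends to $m$, by (10). Fatou's lemma and Lemma 2 now give
$$1\ge\frac m2\,I(K)\ge m\sqrt e .\qquad\square$$

**Lemma 3** *Let $X$ be centered and infinitely divisible with finite variance. If $C$ is any event of probability $P$ on the same probability space, then*
$$\big(E(X1_C)\big)^2\le g(P)\,V(X).$$

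**Proof** Since $|E(X1_C)|\le E|X|/2$, Theorem 2 gives the inequality with $1/(2e)$ in place of $g(P)$. For the remaining case we may replace $C$ by its complement and multiply $X$ by a constant. We may thus assume that $q=\Pr(C)\ge e^{-1/2}$ and $V(X)=1$. Put $c=E(X1_C)$.

Let $N$ be a Poisson variable of mean $b=1/2+\log q\ge0$, independent of $X$ and $C$ jointly. Put
$$X'=\frac cqX+b-N,\qquad C'=C\cap\{N=0\},\qquad s=\frac{c^2}{q^2}+b.$$
Then $X'$ is centered and infinitely divisible with variance $s$, and
$$E(X'1_{C'})=e^{-b}(c^2/q+bq)=e^{-1/2}s.$$
The inequality already proved gives $s^2/e\le s/(2e)$. Hence $s\le1/2$, which says that $c^2\le q^2\log(1/q)$. □

## 5 OBTAINING THE SHARP BOUND FOR ARBITRARY NETWORKS

We split the variance into the contributions of single rows and those of sets of rows. The contributions of single rows are then compared with an infinitely divisible variable.

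**Lemma 4** *Each row has covariance matrix $r_u(\operatorname{diag}\mu_u-\mu_u\mu_u^{T})$ for a number $r_u\ge0$ such that*
$$r_u\le\frac{\sigma}{1-\sigma}\le1\qquad\text{and}\qquad r_u\,\mu_u(x)(1-\mu_u(x))\le v\ \text{ for every alternative }x.$$

**Proof** For a constant row take $r_u=0$. For a Dirichlet row whose parameters sum to $n$, take $r_u=1/(n+1)$. For a nonconstant binary row with smaller mean $\varepsilon$, take its variance divided by $\varepsilon(1-\varepsilon)$. The covariance formula is then standard, and the last inequality restates the definition of $v$.

In the Dirichlet case $n\ge2$ and every mean lies in $[1/n,1-1/n]$. Hence
$$v\ge\frac{n-1}{n^2(n+1)}\ge\frac1{(n+2)^2},$$
which gives $r_u\le\sigma/(1-\sigma)$. In the binary case $r_u\le\min\{\sigma^2,\varepsilon^2\}/(\varepsilon(1-\varepsilon))$. On $0<\varepsilon\le1/2$ this expression is largest at $\varepsilon=\sigma$. □

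Next we remove the graph from the problem, using the response variables of Balke and Pearl [1994]. Draw one value $\xi_u$ independently for every row. Visit the nodes with parents before children, and give each node the value drawn in the row selected by its parents. If each $\xi_u$ is drawn from $\theta_u$, the nodes have the joint distribution specified by the network. Hence there is a function $f$ with values 0 and 1, not depending on the $\theta_u$, such that
$$p(A)=\sum_xf(x)\prod_u\theta_u(x_u).$$

From now on let the $\xi_u$ be independent with distributions $\mu_u$, so that $E(f(\xi))=P$. Let $f=\sum_Sf_S$ be the Hoeffding decomposition, indexed by sets of rows. Here $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Put $W_S=E(f_S(\xi)^2)$. By orthogonality,
$$\sum_{S\ne\emptyset}W_S=P(1-P). \tag{11}$$

**Lemma 5** $\displaystyle V(p(A))=\sum_{S\ne\emptyset}W_S\prod_{u\in S}r_u.$

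**Proof** Because $f_S$ has mean zero in each of its coordinates,
$$p(A)-P=\sum_{S\neq\emptyset}\ \sum_{x_S}f_S(x_S)\prod_{u\in S}\big(\theta_u(x_u)-\mu_u(x_u)\big).$$
The terms for different $S$ are uncorrelated, since the rows are independent. Compute the second moment of the term for $S$ by Lemma 4. Every contribution containing a factor $\mu_u\mu_u^T$ vanishes, and what remains is $W_S\prod_{u\in S}r_u$. □

**Lemma 6** *Let $\xi$ take finitely many values, the most probable of which has probability $\mu$. Let $E(h(\xi))=0$. Then $\xi$ can be coupled with a centered infinitely divisible $X$ so that $E(X\mid\xi)=h(\xi)$ and*
$$V(X)\le c(\mu)\,V(h(\xi)),\qquad\text{where } c(\mu)=\min\Big\{2,\frac{1+\mu}{2\mu}\Big\}.$$

**Proof** For the factor 2, let $\xi_1=\xi,\xi_2,\dots$ be independent copies of $\xi$, and let $T_1<T_2<\cdots$ be the points of an independent Poisson process of rate 1. Put $X=2\sum_je^{-T_j}h(\xi_j)$. As a sum over a marked Poisson process, $X$ is infinitely divisible, and its variance is
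$$4V(h(\xi))\int_0^\infty e^{-2t}dt=2V(h(\xi)).$$
Since $E(e^{-T_1})=1/2$, we have $E(X\mid\xi)=h(\xi)$.

For the other factor we may assume that $\mu<1$. Let $x_0$ be a most probable value, and put $\varepsilon=1-\mu$ and $\lambda=\log(1/\mu)$. Let $\zeta_1,\zeta_2,\dots$ be independent with the law of $\xi$ given $\xi\ne x_0$, and let $h(\zeta_1)$ have mean $a$ and variance $s^2$. Then
$$h(x_0)=-\varepsilon a/\mu,\qquad V(h(\xi))=\varepsilon s^2+\varepsilon a^2/\mu.$$
Take an independent Poisson variable $N$ of mean $\lambda$. Set $\xi=x_0$ if $N=0$ and $\xi=\zeta_1$ otherwise, which gives $\xi$ the correct law. Put
$$X=\sum_{j=1}^N\big(h(\zeta_j)-a\big)+\frac{\varepsilon a}{\mu\lambda}(N-\lambda).$$
This is a centered compound Poisson variable. Using $E(N\mid N\ge1)=\lambda/\varepsilon$, we find that $E(X\mid\xi)=h(\xi)$. Moreover
$$V(X)=\frac\lambda\varepsilon\cdot\varepsilon s^2+\frac{\varepsilon}{\mu\lambda}\cdot\frac{\varepsilon a^2}\mu .$$
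By (2), both $\lambda/\varepsilon$ and $\varepsilon/(\mu\lambda)$ are at most $(1+\mu)/(2\mu)$. □

**Theorem 3** *Let $\mu_u^*$ be the largest entry of $\mu_u$. Put $r=\max_ur_u$ and $\rho=\max_ur_u\,c(\mu_u^*)$. Then*
$$V(p(A))\le g(P)\,\rho+P(1-P)\,r^2.$$

**Proof** By (11), the sets with at least two members contribute at most $P(1-P)r^2$ to the sum in Lemma 5. It remains to bound $Q=\sum_ur_uW_{\{u\}}$.

Apply Lemma 6 to each function $r_uf_{\{u\}}(\xi_u)$, making the resulting pairs $(\xi_u,X_u)$ independent. Then $X=\sum_uX_u$ is centered and infinitely divisible, and
$$E(Xf(\xi))=\sum_ur_uE\big(f_{\{u\}}(\xi_u)f(\xi)\big)=Q,\qquad V(X)\le\sum_uc(\mu_u^*)\,r_u^2W_{\{u\}}\le\rho Q.$$
Lemma 3, applied to the event $\{f(\xi)=1\}$, gives $Q^2\le g(P)\rho Q$. □

**Theorem 4 (Main Theorem)** *Let a belief network on any directed acyclic graph satisfy the assumptions of Section 2, with all stored variances at most $v$. Let $A$ be any event, and let $P=E(p(A))$. Then*
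$$V(p(A))\le P(1-P)\,\frac{\sqrt v}{1-\sqrt v}. \tag{12}$$
*If no Dirichlet row has more than $\max\{5,1/(2\sqrt v)\}$ alternatives, then*
$$V(p(A))\le g(P)\sqrt v+4P(1-P)\,v\ \le\ \frac{\sqrt v}{2e}+v. \tag{13}$$
*These bounds are sharp in the following senses.*

*(a) For each $v\le1/12$, the supremum of $V(p(A))$ over the networks and events covered by (13) lies between $\sqrt v/(2e)$ and $\sqrt v/(2e)+v$. So does the supremum over alternatives of nodes in binary chains with beta distributions.*

*(b) As $v\to0$, the coefficient $g(P)$ in (13) is best possible whenever $\max\{P,1-P\}\ge e^{-1/2}$, and the coefficient $P(1-P)$ in (12) is best possible for every $P$.*

*(c) For every $a>2/e$, the bound $\sqrt v/(2e)+v$ fails for small $v$ if $a/\sqrt v$ alternatives are allowed.*

**Proof** Inequality (12) follows from Lemmas 4 and 5 and equation (11).

For (13), put $w=P(1-P)$. We may assume that $w>0$. We first note that
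$$(2/e)\,w\le g(P)\le w. \tag{14}$$
Indeed, if $q\ge e^{-1/2}$, then (2) places $g(P)/w$ between $2q/(1+q)>3/4$ and $\sqrt q$. Otherwise $g(P)=1/(2e)$ and $0.23<w\le1/4$. We now distinguish two cases.

**Case 1:** $1/10\le\sigma\le1/2$. The concave function $(1-\sigma)(2/e+4\sigma)$ exceeds 1 at both ends of this interval, and hence throughout it. By (12) and (14),
$$V(p(A))\le w\sigma\,(2/e+4\sigma)\le g(P)\sigma+4w\sigma^2.$$

**Case 2:** $\sigma<1/10$. Put $k=1/(2\sigma)>5$. We claim that every row satisfies
$$r_u\,c(\mu_u^*)\le\sigma+\tfrac52\sigma^2.$$
Since $c\le2$, this is immediate if $r_u\le\sigma/2+5\sigma^2/4$. Otherwise the row is not constant, so it has at most $k$ alternatives, and $\mu=\mu_u^*$ is at least $1/k$. By Lemma 4,
$$\mu(1-\mu)\le\frac{\sigma^2}{r_u}<\frac1{k+5/4}\le\frac1k\Big(1-\frac1k\Big).$$
It follows that $\mu>1-1/k>4/5$. Using Lemma 4 again,
$$r_u\,c(\mu)\le r_u+\frac{r_u\,\mu(1-\mu)}{2\mu^2}\le\frac\sigma{1-\sigma}+\frac{25}{32}\sigma^2\le\sigma+2\sigma^2,$$
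which proves the claim. Theorem 3 and (14) now give
$$V(p(A))\le g(P)\sigma+\Big(\frac52+\frac{100}{81}\Big)w\sigma^2\le g(P)\sigma+4w\sigma^2 .$$
This proves (13).

Statement (a) follows from (13) and Theorem 1(a). The first part of (b) follows from Theorem 1(b), applied to an alternative or to its complement. For the second part, use Theorem 1(c) with $\lfloor1/\sigma\rfloor$ alternatives and an event containing a fraction of them which tends to $P$. For (c) we may assume that $a\le1$. Theorem 1(c), with $\lfloor a/\sigma\rfloor$ alternatives and a fraction tending to $1/2$, then gives $V(p(A))/\sigma\to a/4>1/(2e)$. □

## 6 FUTURE RESEARCH

Three questions remain. First, for $P$ strictly between $1-e^{-1/2}$ and $e^{-1/2}$, the best coefficient of $\sqrt v$ in (13) has only been placed between $q^2\log(1/q)$ and $1/(2e)$. At $P=1/2$ these numbers are about $0.173$ and $0.184$. Second, the number of alternatives at which the constant $1/(2e)$ ceases to hold lies asymptotically between $1/(2\sqrt v)$ and $2/(e\sqrt v)$, and its exact position is not determined here. Third, the main theorem concerns prior variances. It applies equally after nodes are instantiated if every parent of an instantiated node is also instantiated, since the other nodes then form a network of the same kind. The sharp bound in terms of $v$ for general evidence remains to be found.
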